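# Tight Bayesian Lower Bounds for Observation Selection in Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Fisher and Liu (2016) proved a discrete van Trees inequality in which one information matrix bounds from below the prediction error of every set of observed variables. Their bound can miss the Bayes risk by an arbitrarily large factor. We replace it with an increasing sequence of locally computable bounds, the first of which already dominates theirs, and prove matching upper bounds. On a bounded-degree graph whose conditional Gibbs samplers have a spectral gap, $\exp(O(\log^2(1/\epsilon)))$ score functions per variable give the risk of every observation set to relative error $\epsilon$, whatever the number of variables. No choice of scores can lower the exponent 2. For Ising models, the number of scores needed is polynomial in $1/\epsilon$ below the tree uniqueness threshold and superpolynomial above it.

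## 1 INTRODUCTION

We study the following question. Let $\theta=[\theta_1,\dots,\theta_n]$ follow a discrete graphical model, and suppose the coordinates in a set $C$ are revealed. The least possible squared error in predicting the others is

$$R_*(C)=\sum_{i\notin C}\mathbb E\,\mathrm{var}(\theta_i\mid\theta_C).$$

Can one information matrix, computed before $C$ is chosen, determine $R_*(C)$ accurately for all $C$?

Wang et al. (2016, Proposition 3) constructed a matrix $Q$ with $R_*(C)\ge \mathrm{tr}(Q[\neg C]^{-1})$, and selected observations by minimizing the right-hand side. Their $Q$ is the covariance matrix of $n$ score functions, one per variable, and involves neither the partition function nor sampling conditional on $\theta_C$. The inequality has no converse, however, even for independent variables. A small value of the bound therefore does not certify a small risk.

**Contribution** We allow $N$ scores per variable, still built from single-site conditional probabilities. The resulting bounds hold under the same assumptions as the original one and dominate it (Proposition 2). Our main result, Proposition 3, shows that they converge to the conditional covariance matrix at an explicit rate independent of $n$. We then study the least $N$ that achieves relative error $\epsilon$ for every $C$. In the table, $\Delta$ is the maximum degree, $J$ bounds the couplings, $\beta=\tanh J$, and $b=\Delta-1$.

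| Class of models | Worst-case $\log N$ | Proposition |
|---|---|---|
| Fixed alphabet, degree and conditional spectral gap | $O(\log^2(1/\epsilon))$ | 3 |
| Ising, any graph, $\beta<1/b$ | $O(\log(1/\epsilon))$ | 4 |
| Ising, $b$-ary trees, $1/b<\beta<1/\sqrt b$ | $\Omega(\log^{\alpha}(1/\epsilon))$, $\alpha=\frac{\log b}{\log(1/\beta)}$ | 5(i) |
| Ising, $b$-ary trees, $\beta>1/\sqrt b$ | $\Omega(\log^{3}(1/\epsilon))$ | 5(ii) |

The last two rows apply to arbitrary scores, local or not. The models in the third row have a uniform gap and $\alpha$ ranges over $(1,2)$, so the exponent in the first row is optimal. The fourth row shows that the gap assumption cannot be deleted.

**Related Work** Covariance bounds with general test functions are due to Weinstein & Weiss (1988), and our bounds belong to their family. Refinements for continuous parameters include Bacharach et al. (2019), Young (2026) and Shi & Smerzi (2026). We know of no earlier bound of this family for general discrete graphical models that is provably tight uniformly in $n$ and $C$.

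The closest result to Proposition 3 is that of Khoo et al. (2026). For gapped binary spin dynamics, they approximate the evolution of a local observable by connected clusters of order $O(\log^2(1/\epsilon))$, using Krylov approximation. That rate for cluster approximation is thus not new. Here we need approximants made of valid scores, and a relative error for every linear function of $\theta$. We use standard factorial moment estimates (Araki, 1969; Parker et al., 2019) and Chebyshev filtering (e.g., Arad et al., 2013).

Proposition 4 uses the tree of Weitz (2006), the interpolation method of Barvinok (2016), and the complex extension of a real contraction (Liu et al., 2019). Its random-subset average is the noise operator studied by Chandrasekaran et al. (2026). Proposition 5 converts high degree into high approximate rank, a principle familiar from Sherstov (2011).

**Outline** Section 2 reviews the risk and the existing bound. Section 3 constructs the new bounds and proves their tightness. Section 4 studies how many scores are needed. Section 5 returns to observation selection, and Section 6 concludes.

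## 2 BACKGROUND

We fix notation in Section 2.1 and describe covariance bounds in Section 2.2. Any previously observed data $X$ are held fixed and omitted from the notation.

### 2.1 OBSERVATION SELECTION

Let $p$ be a strictly positive distribution on $\{a_1,\dots,a_d\}^n\subset\mathbb R^n$. Assume it is Markov with respect to a graph $G$ with degrees at most $\Delta$, where $\Delta\ge2$. Norms, inner products and distances of functions are taken in $L^2(p)$. Throughout, $U=\neg C$ is the nonempty set of unobserved variables, and

$$\Sigma(C)=\mathbb E\,\mathrm{cov}(\theta_U\mid\theta_C),\qquad R_*(C)=\mathrm{tr}\,\Sigma(C).$$

Every estimator $\hat\theta_U(\theta_C)$, randomized or not, has error matrix $\mathbb E[(\hat\theta_U-\theta_U)(\hat\theta_U-\theta_U)^\top]\succeq\Sigma(C)$. Equality holds for the conditional mean.

Define the orthogonal projections

$$P_Sf=\mathbb E[f\mid\theta_{\neg S}],\qquad P_j=P_{\{j\}},\qquad L_j=I-P_j.$$

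By positivity, the kernel of $\sum_{j\in S}L_j$ is the range of $P_S$. Let $\gamma(C)$ be the least positive eigenvalue of $\sum_{j\in U}L_j$. This is the spectral gap of the Gibbs sampler that updates each unobserved variable at rate one, minimized over the values of $\theta_C$.

### 2.2 DISCRETE BAYESIAN LOWER BOUNDS

A *score at $j$* is a function $s$ with $P_js=0$. A *score system of size $N$* attaches to each variable $j$ at most $N$ scores at $j$. Stack all the scores into a vector $s$ and set

$$Q=\mathbb E[ss^\top],\qquad B=\mathbb E[\theta s^\top],\qquad \Gamma(C)=B[U]\,Q[U]^{\dagger}\,B[U]^\top.$$

Here $[U]$ keeps the rows and columns attached to variables in $U$, and $\dagger$ is the pseudoinverse. Let $V(U)$ be the span of the scores attached to $U$. We use the classical covariance inequality in the following form.

**Proposition 1.** *For $w\in\mathbb R^U$, put $f=w^\top\theta_U$ and $r=f-P_Uf$. Then*

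$$w^\top\big(\Sigma(C)-\Gamma(C)\big)w=\mathrm{dist}(r,V(U))^2. \tag{1}$$

*In particular $\Gamma(C)\preceq\Sigma(C)$, and enlarging $V(U)$ can only increase $\Gamma(C)$.*

*Proof.* The quantity $w^\top\Gamma(C)w$ is the squared norm of the projection of $f$ onto $V(U)$. A score $s$ at $j\in U$ satisfies $P_Us=P_UP_js=0$, so $f$ and $r$ have the same projection. Since $w^\top\Sigma(C)w=\|r\|^2$, the Pythagorean theorem gives (1). □

We call a score system *$\epsilon$-tight* if $\mathrm{tr}\,\Gamma(C)\ge(1-\epsilon)R_*(C)$ for every $C$.

Wang et al. (2016) use the system of size one given by

$$s_j=\frac1{d(\theta_j-a^*)\,p(\theta_j\mid\theta_{\neg j})},\qquad\text{where}\quad\sum_{k=1}^d\frac1{a_k-a^*}=0. \tag{2}$$

It has $B=I$. Writing $Q_0$ for its information matrix, their bound is $\mathrm{tr}(Q_0[U]^{-1})$.

**Example** Let the variables be independent and take the values $-1,0,1$ with probabilities $(1-q)/2,\ q,\ (1-q)/2$. Then $(a^*)^2=1/3$, and $Q_0$ is diagonal with entries at least $1/(3q)$. The bound is at most $3q|U|$, whereas $R_*(C)=(1-q)|U|$. The ratio tends to zero with $q$, although $\gamma(C)=1$.

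## 3 TIGHT BOUNDS FROM LOCAL SCORES

Let $\bar S$ denote the set $S$ together with its neighbors, and let $\mathcal F(S)$ be the space of functions of $\theta_{\bar S}$. The *system of order $m$* attaches to $j$ the scores

$$L_j\mathbf 1\{\theta_{\bar S}=x\}=\mathbf 1\{\theta_{\bar S\setminus j}=x_{\bar S\setminus j}\}\big(\mathbf 1\{\theta_j=x_j\}-p(x_j\mid\theta_{\neg j})\big), \tag{3}$$

for all connected sets $S\ni j$ with $|S|\le m$ and all configurations $x$ on $\bar S$. For fixed $j$ and $S$, these scores span $L_j\mathcal F(S)$. We write $V_m(U)$ and $\Gamma_m(C)$ for the resulting space and bound.

A connected set of size $k$ has $|\bar S|\le\Delta k+1$. At most $\Delta^{2(k-1)}$ such sets contain $j$, because each is traced by a walk around a spanning tree. The system therefore has size at most

$$(\Delta^2d^{\Delta+1})^m. \tag{4}$$

The scores (3) lie in $[-1,1]$ and do not involve the partition function. The matrix $Q$ is sparse, since a score at $j$ is orthogonal to every function that does not depend on $\theta_j$.

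**Proposition 2.** *(i). For every $C$,*

$$Q_0[U]^{-1}\preceq\Gamma_1(C)\preceq\Gamma_2(C)\preceq\cdots\preceq\Sigma(C).$$

*(ii). If $i\in S\subseteq U$ and the component of $i$ in $G[S]$ has at most $m$ vertices, then $\theta_i-P_S\theta_i\in V_m(U)$. Consequently $\Gamma_m(C)=\Sigma(C)$ when all components of $G[U]$ have at most $m$ vertices.*

*Proof.* (i). The score (2) belongs to $\mathcal F(\{j\})$ and equals $L_js_j$. It thus lies in $V_1(U)$ when $j\in U$. The spaces $V_m(U)$ are nested, so Proposition 1 applies.

(ii). By the Markov property, we may replace $S$ by the component of $i$. The operator $L_S=\sum_{j\in S}L_j$ preserves $\mathcal F(S)$. It is self-adjoint and $P_S$ projects onto its kernel, so $I-P_S$ is a polynomial in $L_S$ without constant term. Hence $\theta_i-P_S\theta_i=\sum_{j\in S}L_jg$ for some $g\in\mathcal F(S)$, and this sum lies in $V_m(U)$. The last claim follows by taking $S=U$ and using (1). □

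In particular, order one is exact in the example above. We now prove a converse that does not require $G[U]$ to have small components.

**Proposition 3.** *For every $C$ and every $m\ge1$,*

$$\Big(1-12\,e^{-\sqrt{\gamma(C)\,m/\Delta}}\Big)\,\Sigma(C)\ \preceq\ \Gamma_m(C)\ \preceq\ \Sigma(C). \tag{5}$$

*Hence, if $\gamma(C)\ge\gamma$ for all $C$, the system of order $m=\lceil(\Delta/\gamma)\log^2(12/\epsilon)\rceil$ is $\epsilon$-tight.*

*Proof.* Take $f$ and $r\ne0$ as in Proposition 1, and write $L=\sum_{j\in U}L_j$ and $\gamma=\gamma(C)$. Note that $L_jr=L_jf$ for $j\in U$.

*Locality.* Call a word $(j_1,\dots,j_k)\in U^k$ *admissible* if each letter after the first equals, or is adjacent to, an earlier letter. We have $L_{j_1}f=w_{j_1}L_{j_1}\theta_{j_1}$, and induction gives

$$L_{j_k}\cdots L_{j_1}f\in\mathcal F(\{j_1,\dots,j_k\}).$$

Since $L_j$ annihilates functions that do not depend on $\theta_j$, this product vanishes unless the word is admissible. The letters of an admissible word form a connected set. Expanding $L^k$ therefore gives

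$$L^kr\in V_m(U)\qquad(1\le k\le m). \tag{6}$$

*Moments.* The number of admissible words of length $k$ with a given first letter is at most

$$A_k=\prod_{t=1}^{k-1}(\Delta t+1)\le\Delta^{k-1}k!.$$

By self-adjointness, $\langle r,L_{j_k}\cdots L_{j_1}r\rangle$ vanishes unless both the word and its reversal are admissible. Its absolute value is at most $\frac12(\|L_{j_1}r\|^2+\|L_{j_k}r\|^2)$, because the $L_j$ are orthogonal projections. Summing over words yields

$$\langle r,L^kr\rangle\le A_k\sum_{j\in U}\|L_jr\|^2=A_k\langle r,Lr\rangle.$$

Combining the case $k=2$ with $\langle r,Lr\rangle^2\le\|r\|^2\langle r,L^2r\rangle$ gives $\langle r,Lr\rangle\le(\Delta+1)\|r\|^2$. In particular $\gamma\le2\Delta$, because $r$ is orthogonal to the kernel of $L$. Using $(2m)!\le2m^{2m}$, we obtain

$$\langle r,L^{2m}r\rangle\le4(\Delta m)^{2m}\|r\|^2. \tag{7}$$

*Filtering.* Put $\Lambda=9\Delta m$, let $T_m$ be the Chebyshev polynomial of degree $m$, and define

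$$q(x)=T_m\Big(\frac{\Lambda+\gamma-2x}{\Lambda-\gamma}\Big)\Big/\,T_m\Big(\frac{\Lambda+\gamma}{\Lambda-\gamma}\Big).$$

The denominator is at least $\frac12\exp(2m\sqrt{\gamma/\Lambda})$. The numerator has absolute value at most $1$ on $[\gamma,\Lambda]$. For $x>\Lambda$ it has absolute value at most $(6x/\Lambda)^m$, since $\gamma\le\Lambda/3$ and $|T_m(y)|\le(2|y|)^m$ for $|y|\ge1$. Thus

$$q(x)^2\le4e^{-4m\sqrt{\gamma/\Lambda}}\big(1+(6x/\Lambda)^{2m}\big)\qquad(x\ge\gamma).$$

The spectral theorem and (7) give

$$\|q(L)r\|^2\le4e^{-\frac43\sqrt{\gamma m/\Delta}}\big(1+4(2/3)^{2m}\big)\|r\|^2\le12e^{-\sqrt{\gamma m/\Delta}}\|r\|^2.$$

Since $q(0)=1$, (6) shows that $r-q(L)r\in V_m(U)$. Now (1) gives (5). □

**Remark** The factor in (5) depends on the model only through $\gamma(C)/\Delta$. It does not otherwise depend on $n$, on the alphabet, or on the smallest conditional probability.

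## 4 THE NUMBER OF SCORES

By (4), Proposition 3 uses $\exp(O(\log^2(1/\epsilon)))$ scores per variable. We now ask when fewer suffice, for the Ising model

$$p(\theta)\propto\exp\Big(\sum_{\{i,j\}\in E(G)}J_{ij}\theta_i\theta_j+\sum_ih_i\theta_i\Big),\qquad\theta\in\{-1,1\}^n. \tag{8}$$

### 4.1 POLYNOMIAL SIZE BELOW THE UNIQUENESS THRESHOLD

Let $\Omega_\delta$ be the set of complex numbers at distance less than $\delta$ from $[0,1]$. We use a standard form of the interpolation method.

**Lemma 1.** *For each $\delta>0$ there are $K,c>0$ and real weights $\lambda_{k,l}$, with $\lambda_{k,0}=1$, such that the following holds. If $F$ is holomorphic on $\Omega_\delta$ with Taylor coefficients $F_l$ at $0$, then*

$$\Big|F(1)-\sum_{l=0}^k\lambda_{k,l}F_l\Big|\le Ke^{-ck}\sup_{\Omega_\delta}|F|\qquad(k\ge0).$$

*Proof.* Let $\psi$ map the unit disc conformally onto $\Omega_\delta$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ has real coefficients and $z_0=\psi^{-1}(1)$ is real. Evaluate at $z_0$ the Taylor polynomial of $F\circ\psi$ of degree $k$. This is a combination of $F_0,\dots,F_k$ of the stated form. By Cauchy's estimate, its error is at most $|z_0|^{k+1}(1-|z_0|)^{-1}\sup|F|$. □

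We also use the self-avoiding walk theorem (Weitz, 2006; see Zhang et al., 2011, for inhomogeneous two-spin systems). For each vertex $i$ it provides a finite rooted tree with the following properties.

- Its nodes are copies of vertices of $G$, with the same fields and couplings.
- The root is a copy of $i$ and has at most $\Delta$ children. Every other node has at most $\Delta-1$ children.
- Certain leaves carry prescribed spins, which do not depend on any conditioning.
- For every $S\ni i$ and configuration $x$, the value $(P_S\theta_i)(x)$ is the mean of the root spin when all remaining copies of each $j\notin S$ are fixed to $x_j$.

**Proposition 4.** *Suppose $|J_{ij}|\le J$ in (8) and $(\Delta-1)\tanh J<1$. There are $K,c>0$, depending only on $\Delta$ and $J$, such that for all fields, all $C$ and all $m\ge1$,*

$$(1-Ke^{-cm})R_*(C)\le\mathrm{tr}\,\Gamma_m(C)\le R_*(C).$$

*By (4), there is therefore an $\epsilon$-tight system of size polynomial in $1/\epsilon$.*

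*Proof.* Constants below depend only on $\Delta$ and $J$ and may change from line to line. Fix $i\in U$ and put $\sigma=\mathrm{sech}^2h_i$. For $i\in S\subseteq U$, let $\Phi_S=P_S\theta_i-\tanh h_i$. In the first two steps, all functions are evaluated at a fixed configuration $x$, and the estimates are uniform in $x$.

*Step 1: $\Phi_S$ is close to a low-degree polynomial in the indicators $\xi_j=\mathbf 1\{j\in S\}$.* For a non-root node $v$ of the tree, let $J_v$ be the coupling to its parent and let $g_v(y)=\mathrm{artanh}(\tanh J_v\tanh y)$. A prescribed leaf sends the message $\mu_v=\pm J_v$, according to its spin. Any other non-root copy $v$ of a vertex $j$ sends

$$\mu_v=(1-\xi_j)J_vx_j+\xi_j\,g_v\Big(h_j+\zeta\sum_{v'\text{ child of }v}\mu_{v'}\Big),$$

where $\zeta$ is a complex parameter. At the root, set

$$\Psi(\zeta)=\tanh\Big(h_i+\zeta\sum_{v'\text{ child of the root}}\mu_{v'}\Big)-\tanh h_i.$$

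At $\zeta=1$ this is the exact tree recursion, so $\Psi(1)=\Phi_S$.

We have $g_v'(y)=\sinh2J_v/(\cosh2J_v+\cosh2y)$. For $\eta\le\pi/8$, the function $g_v$ thus extends holomorphically to a neighborhood of the strip $|\mathrm{Im}\,y|\le\eta$, and on that strip

$$|g_v'|\le\beta':=\frac{\sinh2J}{\cosh2J+\cos2\eta}.$$

As $\eta\to0$, $\beta'\to\tanh J$. Choose $\eta>0$ with $(\Delta-1)\beta'<1$, and then $\delta\in(0,1]$ with

$$(\Delta-1)\big(\beta'\eta+\delta(J+\eta)\big)\le\eta.$$

On the real axis, $g_v$ is real and bounded by $J$. Induction from the leaves now shows, for $\zeta\in\Omega_\delta$, that all arguments of $g_v$ stay in the strip, that $|\mathrm{Im}\,\mu_v|\le\beta'\eta$, and that $|\mu_v|\le J+\eta$.

At the root, $y=\zeta\sum\mu_{v'}$ satisfies $|y|\le2\Delta(J+\eta)$ and $|\mathrm{Im}\,y|\le2\eta\le\pi/4$. Hence $|\cosh(h_i+y)|\ge e^{-|y|}\cosh(h_i)/\sqrt2$, and

$$|\Psi(\zeta)|=\Big|\frac{\sinh y}{\cosh h_i\,\cosh(h_i+y)}\Big|\le K\sigma\qquad(\zeta\in\Omega_\delta).$$

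Consider power series in $\zeta$ whose $l$-th coefficient has degree at most $l$ in $\xi$, for every $l$. This class is closed under sums and products. By induction from the leaves it contains every $\zeta\mu_v$, and hence $\Psi$. Lemma 1 thus gives, for every $k$, a polynomial in $\xi$ of degree at most $k$ that is within $Ke^{-ck}\sigma$ of $\Phi_S$ for all $S$.

*Step 2: averaging over $S$.* Let $S_z$ contain $i$, and each other element of $U$ independently with probability $z$. The average $F(z)=\mathbb E_{S_z}\Phi_{S_z}$ is a polynomial in $z$. By Step 1, there are polynomials $q_k(z)$ of degree at most $k$ with $|F-q_k|\le Ke^{-ck}\sigma$ on $[0,1]$. Also $|F|\le K\sigma$ there.

By Bernstein's inequality, a polynomial of degree $k$ bounded by $1$ on $[0,1]$ is bounded by $\varrho^k$ inside the Bernstein ellipse with foci $0,1$ and parameter $\varrho$. Take $\varrho=e^{c/2}$. Then $q_0+\sum_k(q_{k+1}-q_k)$ converges uniformly in the ellipse, with sum bounded by $K\sigma$. The sum equals $F$ on $[0,1]$, and hence throughout the ellipse. So $|F|\le K\sigma$ on some $\Omega_{\delta'}$, where $\delta'$ depends only on $\Delta$ and $J$.

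*Step 3: the coefficients of $F$ lie in the score space.* We now regard the coefficients $F_l$ as functions of the configuration. We have $F_0=P_i\theta_i-\tanh h_i$ and $F(1)=P_U\theta_i-\tanh h_i$. Expanding the probabilities that define $F$ gives

$$F_l=\sum_{\substack{i\in A\subseteq U\\|A|=l+1}}\ \sum_{S:\,i\in S\subseteq A}(-1)^{|A\setminus S|}\,\Phi_S.$$

For $l\ge1$ the signs in each inner sum add to zero, so $\Phi_S$ may be replaced by $P_S\theta_i-\theta_i$. Proposition 2(ii) then gives $F_l\in V_{l+1}(U)$.

Put $r_i=\theta_i-P_U\theta_i=L_i\theta_i-(F(1)-F_0)$. By Lemma 1 on $\Omega_{\delta'}$, the function

$$L_i\theta_i-\sum_{l=1}^{m-1}\lambda_{m-1,l}F_l\in V_m(U)$$

is pointwise within $Ke^{-cm}\sigma$ of $r_i$. Moreover, $\|r_i\|^2\ge\|L_i\theta_i\|^2\ge e^{-2\Delta J}\sigma\ge e^{-2\Delta J}\sigma^2$. Hence $\mathrm{dist}(r_i,V_m(U))^2\le Ke^{-cm}\|r_i\|^2$. Summing over $i\in U$ and applying (1) completes the proof. □

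### 4.2 SUPERPOLYNOMIAL SIZE ABOVE THE THRESHOLD

Fix $b\ge2$ and $J>0$, and put $\beta=\tanh J$. Consider the complete $b$-ary tree of height $H$, with root $o$, leaf set $W$ and $n\le2b^H$ vertices. Let $p_0$ be the model (8) on this tree with all couplings equal to $J$ and no fields. Then $p_\tau=(1+\tau\theta_o)p_0$ is the same model with field $\mathrm{artanh}\,\tau$ at the root.

**Proposition 5.** *Suppose $\beta>1/b$ and $\beta\ne1/\sqrt b$. There is $c>0$ such that, for every sufficiently small $\epsilon$, one can choose $H$ and $\tau\in[0,1/5]$ so that the size $N$ of every $\epsilon$-tight score system for $p_\tau$ satisfies:*

*(i). $\log N\ge c\log^{\alpha}(1/\epsilon)$, with $\alpha=\log b/\log(1/\beta)\in(1,2)$, if $\beta<1/\sqrt b$;*

*(ii). $\log N\ge c\log^{3}(1/\epsilon)$ if $\beta>1/\sqrt b$.*

*Proof.* We show that the posterior means of the root, for different sets of observed leaves, cannot all be close to one space of small dimension. Let $C$ contain each leaf independently with probability $\rho$. We use the parameters

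$$(\rho,T)=\big(\tfrac12,\ \beta^{-H}\big)\ \text{ in case (i)},\qquad(\rho,T)=\big((b\beta^2)^{-H},\ H\big)\ \text{ in case (ii)}.$$

Take $H$ large, so that $T\le\beta^{-H}$ in both cases. Constants depend only on $b$ and $J$. Unless stated otherwise, norms, projections and spin expectations refer to $p_0$. Put $u_C=\mathbb E[\theta_o\mid\theta_C]$. Under $p_\tau$, the posterior mean of the root is

$$g_{C,\tau}=\frac{u_C+\tau}{1+\tau u_C}.$$

*Step 1: the influence of one leaf.* For $j\in C$, let $\delta_j$ be the absolute change in $u_C$ when $\theta_j$ is flipped. We claim that, for a constant $\kappa\in(0,1]$,

$$\Pr(\delta_j\ge\kappa\beta^H\mid j\in C)\ge\tfrac12, \tag{9}$$

where the probability is over $C$ and $\theta$.

For a vertex $v$ at height $s$, let $C_v$ be the observed leaves of its subtree, and let $u^v=\mathbb E[\theta_v\mid\theta_{C_v}]$. We first verify, for fixed $C$, the following form of the information bound of Evans et al. (2000):

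$$\mathbb E(u^v)^2\le\beta^{2s}|C_v|. \tag{10}$$

Passing up an edge multiplies a posterior mean by $\beta$. Two conditionally independent observations with posterior means $u_1,u_2$ combine to give $(u_1+u_2)/(1+u_1u_2)$. The joint law of $u_1,u_2$ has density $1+u_1u_2$ relative to the product of their symmetric marginal laws. Averaging over signs, the combined second moment is the expectation, under that product, of

$$\frac{u_1^2+u_2^2-2u_1^2u_2^2}{1-u_1^2u_2^2}\le u_1^2+u_2^2.$$

Induction on the height proves (10).

Let $j=v_0,v_1,\dots,v_H=o$ be the path to the root. Given $\theta_{C\setminus j}$, its spins form an Ising chain. The field at $v_k$ is $y_k=\sum_v\mathrm{artanh}(\beta u^v)$, summed over the $b-1$ children of $v_k$ off the path. Define

$$z_H=y_H,\qquad z_k=y_k+\mathrm{artanh}(\beta\tanh z_{k+1}).$$

In this chain, the mean of $\theta_{v_k}$ given $\theta_{v_{k-1}}$ is $\tanh(z_k+J\theta_{v_{k-1}})$. This is affine in $\theta_{v_{k-1}}\in\{-1,1\}$, with slope

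$$\frac{\beta(1-\tanh^2z_k)}{1-\beta^2\tanh^2z_k}\ge\beta e^{-2|z_k|}.$$

Hence $\delta_j\ge2\beta^H\exp(-2\sum_k|z_k|)$. We have $|z_k|\le|y_k|+\beta|z_{k+1}|$ and $|\mathrm{artanh}(\beta u)|\le J|u|$ for $|u|\le1$. Together with (10), these give

$$\mathbb E\Big[\sum_{k=1}^H|z_k|\ \Big|\ j\in C\Big]\le\frac{J(b-1)}{1-\beta}\sum_{s=0}^{H-1}\sqrt{\rho(b\beta^2)^s}.$$

For either choice of $\rho$, the right-hand side is at most a constant $K_0$. Markov's inequality proves (9) with $\kappa=e^{-4K_0}$.

*Step 2: an oscillating function of $u_C$ has high degree.* The leaves are independent given the internal spins, so their projections $P_j$ commute. As in Efron & Stein (1981), the operators

$$\Pi_A=\prod_{j\in A}L_j\prod_{j\in W\setminus A}P_j\qquad(A\subseteq W)$$

are mutually orthogonal projections that sum to $I$. If $g$ depends only on $\theta_C$, then $\Pi_Ag=0$ unless $A\subseteq C$. Define

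$$\ell=\frac{(1-\beta^2)\kappa^2}{64}\,\rho\,(b\beta^2)^H\,T^2,\qquad\Pi=\sum_{|A|\ge\ell}\Pi_A.$$

For large $H$ we have $\ell\ge1$, and $\Pi$ annihilates constants. Every complex function $g$ with $\|g\|=1$ satisfies

$$\sum_{j\in W}\|L_jg\|^2=\sum_A|A|\,\|\Pi_Ag\|^2\le\ell+n\|\Pi g\|^2. \tag{11}$$

Take $g=e^{\mathrm itu_C}$, with $t$ uniform on $[0,T]$. A leaf agrees with its parent with probability $(1+\beta)/2$. So for $j\in C$,

$$\|L_jg\|^2=\frac{1-\beta^2}{4}\,\mathbb E_\theta|e^{\mathrm it\delta_j}-1|^2.$$

The average of $|e^{\mathrm it\delta}-1|^2$ over $t$ is $2\big(1-\frac{\sin T\delta}{T\delta}\big)\ge\min(T^2\delta^2/4,\,1)$. Since $T\kappa\beta^H\le1$, (9) shows that the left-hand side of (11), averaged over $t$ and $C$, is at least

$$\rho b^H\cdot\frac{1-\beta^2}4\cdot\frac12\cdot\frac{T^2\kappa^2\beta^{2H}}4=2\ell.$$

Write $\|g\|_*^2=\mathbb E_C\|g_C\|^2$ for a family of functions indexed by $C$. By (11), some $t\in[0,T]$ satisfies

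$$\|\Pi e^{\mathrm itu_C}\|_*^2\ge\ell/n\ge1/n. \tag{12}$$

*Step 3: some posterior mean has high degree.* Put $D=\lceil8T+\log n\rceil$ and $\eta=22^{-D}$. We claim that some $\tau\in[0,1/5]$ satisfies

$$\|\Pi g_{C,\tau}\|_*>\eta. \tag{13}$$

Suppose not. The vector-valued function $Y(\tau)=\Pi g_{C,\tau}$ is holomorphic near the closed unit disc. It has $\|Y\|_*\le1$ on that disc, because $u_C$ is real and $|u_C|<1$.

Interpolate $Y$ at the points $l/(5D)$, $0\le l\le D$. On the circle $|\tau|=1/5$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{l=0}^D\frac{(2D)^D}{l!\,(D-l)!}=\frac{(4D)^D}{D!}\le11^D.$$

Hermite's remainder formula, integrated over the unit circle, bounds the interpolation error at $|\tau|=1/5$ by $\frac54\big(\frac{2/5}{4/5}\big)^{D+1}\le2^{-D}$. Hence $\|Y\|_*\le11^D\eta+2^{-D}=2^{1-D}$ on $|\tau|=1/5$.

Write $u=u_C$. The Taylor coefficients of $g_{C,\tau}$ in $\tau$ are $c_0=u$ and $c_k=(1-u^2)(-u)^{k-1}$ for $k\ge1$. Cauchy's estimate gives $\|\Pi c_k\|_*\le5^k2^{1-D}$. Since $\Pi1=0$ and $u^k=u^{k-2}\pm c_{k-1}$ for $k\ge2$,

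$$\|\Pi u^k\|_*\le\sum_{l<k}\|\Pi c_l\|_*\le5^k2^{-D}.$$

Summing the exponential series gives $\|\Pi e^{\mathrm itu}\|_*\le e^{5T}2^{-D}<n^{-1/2}$. This contradicts (12) and proves (13).

*Step 4: counting dimensions.* Fix $\tau$ as in (13). Suppose that $\epsilon\le\eta^2/(5n)$ and that a system of size $N$ is $\epsilon$-tight for $p_\tau$. Let $V$ be the span of $\theta_o$ and all the scores, so that $\dim V\le nN+1$.

By (1), the squared $L^2(p_\tau)$ distance from $g_{C,\tau}$ to $V$ is at most $\epsilon R_*(C)\le\epsilon n$. Since $p_\tau\ge\frac45p_0$, the squared $L^2(p_0)$ distance is at most $\eta^2/4$. The same bound holds between $\Pi g_{C,\tau}$ and $\Pi V$. For an orthonormal basis $\{\varphi_a\}$ of $\Pi V$, (13) therefore gives

$$\mathbb E_C\sum_a\langle\varphi_a,\Pi g_{C,\tau}\rangle^2\ge\tfrac34\eta^2.$$

On the other hand, $g_{C,\tau}$ depends only on $\theta_C$ and has norm at most $1$. So for each $a$,

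$$\mathbb E_C\langle\varphi_a,\Pi g_{C,\tau}\rangle^2\le\sum_{|A|\ge\ell}\Pr(A\subseteq C)\,\|\Pi_A\varphi_a\|^2\le\rho^{\ell}.$$

Thus $nN+1\ge\frac34\eta^2\rho^{-\ell}$. In both cases $D=O(T)$ and $\log n=O(T)$. The quantity $\ell\log(1/\rho)$ is a positive constant times $T^\alpha$ in case (i), and a positive constant times $T^3$ in case (ii). Both dominate $T$, so $\log N=\Omega(T^\alpha)$ and $\log N=\Omega(T^3)$, respectively.

Finally, the condition $\epsilon\le\eta^2/(5n)$ holds whenever $K_1T\le\log(1/\epsilon)$, for a suitable constant $K_1$. Choose the largest $H$ for which this inequality holds. Then $T=\Theta(\log(1/\epsilon))$, and both claims follow. □

**Remark (optimality of Proposition 3)** For $\beta<1/\sqrt b$, the spectral gap on the $b$-ary tree is bounded below uniformly in the height and the external fields (Berger et al., 2005, Theorem 1.4(3)). Sending the fields on $C$ to $\pm\infty$ gives the same lower bound for every $\gamma(C)$. The models in (i) thus satisfy the hypothesis of Proposition 3. Since $\alpha\to2$ as $\beta\uparrow1/\sqrt b$, no smaller absolute constant can replace the exponent 2, even for $d=2$ and $\Delta=3$.

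**Remark (scope of Proposition 5)** The proof uses only the total number of test functions and their orthogonality to functions of $\theta_C$. It therefore covers every Weiss–Weinstein bound whose test functions, for all $C$, come from one space of dimension $nN$.

For score systems, the conclusion also holds with arbitrarily many variables. Take disjoint copies of the tree and observe every copy but one completely. Then apply Step 4 to the scores attached to the remaining copy, averaged over the other copies.

## 5 APPLICATION TO OBSERVATION SELECTION

Tightness turns a guarantee for the surrogate into a guarantee for the true risk.

**Proposition 6.** *Consider an $\epsilon$-tight system with $\epsilon<1$. If $\hat C$ minimizes $\mathrm{tr}\,\Gamma(C)$ over $|C|\le k$ to within a factor $a\ge1$, then*

$$R_*(\hat C)\le\frac a{1-\epsilon}\min_{|C|\le k}R_*(C).$$

*Proof.* For every feasible $C$, we have $(1-\epsilon)R_*(\hat C)\le\mathrm{tr}\,\Gamma(\hat C)\le a\,\mathrm{tr}\,\Gamma(C)\le aR_*(C)$. □

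**Example** In (8), suppose the largest and smallest eigenvalues of the symmetric coupling matrix differ by $\omega<1$. Eldan et al. (2022) prove that the rate-one Gibbs sampler then has gap at least $1-\omega$ for all fields. Conditioning changes the fields and passes to a principal submatrix, so $\gamma(C)\ge1-\omega$ for all $C$. Proposition 6 therefore applies at order $m=\lceil\Delta(1-\omega)^{-1}\log^2(12/\epsilon)\rceil$, for couplings of either sign and every budget $k$.

## 6 CONCLUSION

Local scores strengthen the discrete van Trees inequality to a two-sided estimate, valid for all observation sets and at a rate independent of the number of variables. Under a spectral gap, the exponent 2 in the number of scores is optimal. For Ising models, the tree uniqueness threshold separates polynomial from superpolynomial size.

Our results concern the exact matrices $Q$ and $B$. We have not analyzed their Monte Carlo estimation or the complexity of minimizing the surrogate. The behavior at the two critical couplings, and the exact exponent for a fixed coupling between them, remain open.
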